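# Planning in Convex Multistage Stochastic Programs with Instance-Dependent Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of iterations of stochastic dual dynamic programming (SDDP) in terms of the instance being solved. Suppose that the costs are strongly convex in the outgoing state and smooth in the incoming one. The error of the unmodified algorithm is then controlled by nearest-neighbour distances among the states visited by the *optimal* policy. In particular, the exponent of $1/\epsilon$ is half the dimension of the optimal state distribution, whatever the dimension of the state space, and the dependence on the horizon is polynomial. An instance-wise lower bound shows that no choice of cuts improves this exponent when the costs are also strongly convex in the incoming state. The ambient dimension enters only through a factor that is independent of $\epsilon$ and disappears when stages are weakly coupled. An example shows that neither this factor nor either of the two assumptions can be removed.

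## 1 Introduction

In a multistage stochastic program, an agent observes a random outcome at each of $H$ stages, moves to a new *state* in $\mathbb R^d$, and pays a convex *cost*. This is a Markov Decision Process with continuous states and actions. The standard planning method for it is SDDP [2, 3]. SDDP maintains optimistic piecewise linear models of the value functions, samples a trajectory of the greedy policy, and adds a cutting plane at each visited state.

We consider the task of computing the optimal value and a good first decision to accuracy $\epsilon$. In the worst case this takes $\epsilon^{-\Omega(d)}$ iterations, as a grid over the state space would. Yet the purpose of following trajectories is to avoid the grid and refine the model only where a good policy goes. We ask whether SDDP achieves this: *is its complexity governed by the states that the optimal policy visits?*

**Related work** Lan [4] and Zhang and Sun [5] proved the first iteration bounds for SDDP, and Forcier and Leclère [6] extended such bounds to general noise. These bounds cover the whole state space, and for random sampling they are exponential in $H$. Leclère [7] recently showed that random sampling is polynomial in $H$. Every worst-case bound must have an exponent that grows with $d$, as the lower bound of [5] shows.

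Two recent papers remove the dimension by other means. Barros, Guigues, Liang and Monteiro [8] obtain a dimension-free bound for dual dynamic programming, which improves on [4] when $d$ is large and $H$ is small. Barros and Guigues [9] obtain one for a bidirectional variant of SDDP on strongly convex problems, with an analysis that waits for sampled scenarios to recur. Their assumptions differ from ours. We know of no earlier bound for SDDP that depends on the optimal state distribution, or that is polynomial in $H$ with an exponent of $1/\epsilon$ free of $d$.

Our approach comes from the analysis of the tree search algorithm MDP-GapE by Jonsson et al. [1]. They condition on a prefix of a trajectory and use optimism to bound its sub-optimality gap by the expected confidence widths *further down* that trajectory. They then bound the accumulated widths by counting only the nodes below the prefix, which gives an inequality that can be solved for the number of visits. We use the same scheme with Bellman residuals in place of widths. Two new ingredients are needed in a continuous space: we couple each trajectory with an optimal one, and we stop the accounting when the two separate.

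Several tools are borrowed from elsewhere. Telescoping a monotone value estimate is how real-time dynamic programming is analysed [10]; see also [7]. Cells that grow with the gap are used in zooming and optimistic optimization [11, 12]. The link between quantization and polyhedral approximation is classical [13, 14]. So are the decay of sensitivity in well-conditioned control problems [15] and the instability of cutting planes in high dimension [16].

*Table 1: Iteration bounds, omitting logarithms and constants independent of $H$, $N$ and $\epsilon$. Here $N$ is the number of outcomes per stage and $\kappa$ is a condition number. The last three rows use Assumptions 1 and 2.*

| Result | Iterations | Remarks |
|---|---|---|
| SDDP [4] | $N^{H-2}(H/\epsilon)^{O(d)}$ | worst case |
| Deterministic sampling [4, 5] | $(H/\epsilon)^{O(d)}$ | worst case |
| SDDP [7] | polynomial in $H$ for fixed $d$ | worst case |
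| Lower bound [5] | $(H/\epsilon)^{d/2-1}$ | worst convex case |
| Corollary 2(i) | $H$ | one optimal state per stage |
| Corollary 2(ii) | $H(H/\epsilon)^{d_0/2}$ | optimal states of dimension $d_0$ |
| Corollary 2(iii) | $NH(CH/\epsilon)^{\ln N/\ln(1+1/\kappa)}$ | equally likely outcomes |

**Contributions** We answer the question positively for well-conditioned problems and negatively beyond them.

- Theorem 1 bounds the error of SDDP by the nearest-neighbour error of the optimal state distributions. The algorithm needs no knowledge of these distributions or of the regularity constants.
- Theorem 2 gives instance-wise lower bounds of the same form. They hold even for a planner that knows the optimal policy.
- Theorem 3 shows that the overhead $\kappa^{O(d)}$ of Theorem 1 is unavoidable for SDDP. It also shows that, without either regularity assumption, SDDP can need $\epsilon^{-\Omega(d)}$ iterations on problems that one cut per stage solves exactly.

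## 2 Planning Framework and Notation

Fix a horizon $H\ge2$ and an initial state $x_0$. The outcomes $\xi_1,\dots,\xi_H$ are independent, and $\xi_1$ is deterministic. At stage $h$ the agent observes $\xi_h$, chooses $x_h$, and pays $f_h(x_{h-1},x_h,\xi_h)\in\mathbb R\cup\{+\infty\}$.

The function $f_h(x,y,\xi)$ is closed and convex in $(x,y)$. It is infinite unless $y\in X_h$, a compact convex set of diameter at most $D$. We assume that $f_h$ is a normal integrand, so that minima and minimizers are measurable [17, Theorem 14.37]. We also assume that $\min_y f_h(x,y,\xi_h)$ is finite and integrable for every $x\in\mathbb R^d$.

For a convex $W:\mathbb R^d\to\mathbb R$, the Bellman operator gives the convex function
$$(\mathcal B_hW)(x)=\mathbb E\Big[\min_y\ f_h(x,y,\xi_h)+W(y)\Big].$$
The value functions are $V_H=0$ and $V_{h-1}=\mathcal B_hV_h$. The optimal value is $v^\star=V_0(x_0)$. The *simple regret* of a first decision $y$ is $\bar r(y)=f_1(x_0,y,\xi_1)+V_1(y)-v^\star$.

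**Regularity** Let $|\cdot|$ be the Euclidean norm. Fix $\mu>0$ and a positive semidefinite matrix $\Lambda$ with largest eigenvalue $\lambda>0$. We write
$$\|v\|_\mu^2=\tfrac\mu2|v|^2,\qquad \|v\|_\Lambda^2=\tfrac12v^\top\Lambda v,\qquad \kappa=\lambda/\mu,\qquad \bar\kappa=1+\kappa,$$
so that $\|v\|_\Lambda^2\le\kappa\|v\|_\mu^2$. A finite convex function $U$ is called *smooth* if $\|\cdot\|_\Lambda^2-U$ is convex. Such a function is differentiable and satisfies
$$U(x+v)\le U(x)+\langle\nabla U(x),v\rangle+\|v\|_\Lambda^2.\tag{1}$$

**Assumption 1.** For all $h$ and $\xi$, the function $(x,y)\mapsto f_h(x,y,\xi)-\|y\|_\mu^2$ is convex.

**Assumption 2.** For all $h\ge2$ and all finite convex $W$, the function $\mathcal B_hW$ is smooth.

Assumption 2 holds if $f_h$ is a function smooth in $x$ plus an arbitrary function of $(y,\xi)$. Quadratic switching costs with random constraints are an example. It also holds, with $\Lambda=(L/s)I$, if the incoming state enters through an $L$-Lipschitz function of $x+\xi_h$ with $\xi_h\sim\mathcal N(0,s^2I)$.

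The ratio $\kappa$ measures how strongly stages are coupled, and it may be smaller than one. We let $d_1\le d$ be the number of eigenvalues of $\Lambda$ larger than $\mu/400$.

**Optimal states** Optimal decisions are unique by Assumption 1. We denote by $a_0=x_0,a_1,\dots,a_H$ the random optimal trajectory, and by $\nu_h$ the law of $a_h$.

## 3 The SDDP Algorithm

We study the usual single-cut algorithm. After iteration $k$ it holds convex models $W_1^k,\dots,W_{H-1}^k$, and $W_H^k=0$. We write $U_h^k=\mathcal B_{h+1}W_{h+1}^k$.

**Forward pass** Iteration $k\ge1$ draws fresh outcomes $\xi_1^k,\dots,\xi_H^k$. Starting from $x_0^k=x_0$, it computes
$$x_h^k=\operatorname*{argmin}_y\ f_h(x_{h-1}^k,y,\xi_h^k)+W_h^{k-1}(y).$$

**Backward pass** For $h=H-1,\dots,1$, it adds the tangent of $U_h^k$ at $x_h^k$:
$$W_h^k(x)=\max\Big\{W_h^{k-1}(x),\ U_h^k(x_h^k)+\langle\nabla U_h^k(x_h^k),x-x_h^k\rangle\Big\}.$$
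As in [4], these tangents are computed exactly.

The models are initialized by one backward pass at arbitrary points $x_h^0\in X_h$, with $W_h^{-1}=-\infty$. After iteration $k$ the algorithm reports the value $v^k=U_0^k(x_0)$. It recommends the minimizer $\hat x^k$ of $f_1(x_0,\cdot,\xi_1)+W_1^k$.

## 4 Analysis of SDDP

### 4.1 Correctness

The following lemma, proved in Appendix A, reduces both of our objectives to the error $v^\star-v^k$.

**Lemma 1.** *For $1\le h<H$, the sequences $W_h^k$ and $U_h^k$ are non-decreasing in $k$, and $W_h^k\le U_h^k\le V_h$ on $\mathbb R^d$. The value $v^k$ is non-decreasing and at most $v^\star$. Under Assumptions 1 and 2, $\bar r(\hat x^k)\le\kappa\,(v^\star-v^k)$.*

We therefore define the iteration complexity as $\tau_\epsilon=\inf\{k: v^\star-v^k\le\epsilon\}$. Every recommendation from iteration $\tau_\epsilon$ on has simple regret at most $\kappa\epsilon$.

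### 4.2 Iteration Complexity

Our bounds involve two measures of how spread out the optimal states are.

**Definition 1.** Let $b_{h,1},b_{h,2},\dots$ be independent draws from $\nu_h$, independent of $a_h$. The *nearest-neighbour error* and the *quantization error* are
$$\rho(n)=\sum_{h=1}^{H-1}\mathbb E\min_{i\le n}|a_h-b_{h,i}|^2,\qquad q(n)=\sum_{h=1}^{H-1}\ \inf_{c_1,\dots,c_n}\mathbb E\min_{i\le n}|a_h-c_i|^2 .$$

We also need the constants
$$M=(1+40\sqrt\kappa)^{d_1},\qquad J=\lceil\log_4(272\,\bar\kappa^2H)\rceil,\qquad \Gamma=\lceil 8160\,\bar\kappa^3M(J+1)\rceil .$$
The following theorem is our main result. It is proved in Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2, for all integers $n,m\ge1$ and all $k\ge\Gamma Hnm$,*
$$\mathbb E[v^\star-v^k]\ \le\ 200\,\bar\kappa^2\lambda\,\rho(n)+2^{-m}\lambda HD^2 .$$

The overhead $\Gamma$ does not depend on the accuracy or on the number of outcomes, and it is logarithmic in $H$. If $\kappa\le1/400$, then $d_1=0$ and $\Gamma=O(\log H)$ in every dimension.

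From now on, let $0<\epsilon\le\lambda HD^2$ and define
$$n(\epsilon)=\min\{n\ge1:\ 800\,\bar\kappa^2\lambda\,\rho(n)\le\epsilon\},\qquad A=1600\,\bar\kappa^2\lambda HD^2/\epsilon .$$
All corollaries are proved in Appendix C.

**Corollary 1.** *Under Assumptions 1 and 2, for all $\delta\in(0,1)$,*
$$\mathbb P\Big(\tau_\epsilon\le\Gamma H\,n(\epsilon)\,\big\lceil\log_2(4\lambda HD^2/\epsilon)\big\rceil\,\big\lceil\log_2(1/\delta)\big\rceil\Big)\ge1-\delta .$$

**Scaling in $\epsilon$** It remains to estimate $n(\epsilon)$, which involves only the optimal policy. We write $B(c,r)$ for a closed Euclidean ball.

**Corollary 2.** *Under Assumptions 1 and 2, the following hold.*

*(i) If each $\nu_h$ is a point mass, then $n(\epsilon)=1$.*

*(ii) If $\nu_h(B(a,r))\ge(r/D)^{d_0}$ for all $h<H$, all $a\in\operatorname{supp}\nu_h$ and all $0<r\le D$, then $n(\epsilon)\le\lceil A^{d_0/2}\ln A\rceil$.*

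*(iii) If each of $\xi_2,\dots,\xi_H$ is uniform on $N$ values, then $n(\epsilon)\le\lceil N(\bar\kappa A)^{\alpha}\ln A\rceil$, where $\alpha=\ln N/\ln(1+1/\kappa)$.*

Part (i) gives linear convergence. It covers deterministic problems, and also stochastic problems whose optimal policy always returns to a target state. In part (ii), the feasible sets and the states visited by SDDP may be full-dimensional. Part (iii) assumes nothing about the solution. For fixed $N$ and $\kappa\le1/400$, it gives a bound polynomial in $H$ and $1/\epsilon$ in which $d$ does not appear.

## 5 Lower Bounds

**Comparison with the best possible cuts** A *certificate of size $k$* is a family $W_1,\dots,W_{H-1}$, with $W_H=0$, such that each $W_h$ is a maximum of at most $k$ affine functions and $W_h\le\mathcal B_{h+1}W_{h+1}$ on $X_h$. Its value is $(\mathcal B_1W_1)(x_0)$. Any $k$ backward passes produce such a certificate, however the trial points are chosen. Let $k^\star(\epsilon)$ be the smallest size of a certificate with value at least $v^\star-\epsilon$.

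A linear value function needs only one cut, so a lower bound requires curvature.

**Assumption 3.** For some $\mu'>0$, all $h\ge2$ and all $\xi$, the function $(x,y)\mapsto f_h(x,y,\xi)-\frac{\mu'}2|x|^2$ is convex.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) Every certificate of size $k$ has value at most $v^\star-\frac{\mu'}2q(k)$.*

*(ii) The certificate built by $k$ backward passes along independent optimal trajectories has expected value at most $v^\star-\frac{\mu'}2\rho(k)$.*

Part (ii) has the same form as Theorem 1. Thus, on every such instance, SDDP is as accurate as a planner that samples from the optimal policy. The price is a factor $400\bar\kappa^2\lambda/\mu'$ in the error and a factor $\Gamma H$, times a logarithm, in the number of iterations. Part (i) gives a comparison with arbitrary cuts.

**Corollary 3.** *Let Assumptions 1–3 hold.*

*(i) On every instance, $n(\epsilon)\le\lceil A\,k^\star(\epsilon')\rceil$, where $\epsilon'=\mu'\epsilon/(6400\,\bar\kappa^2\lambda)$.*

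*(ii) Suppose $d_0>0$ and $\nu_h(B(c,r))\le(r/D')^{d_0}$ for all $c$, all $r$ and all $2\le h<H$. Then*
$$k^\star(\epsilon)\ge\tfrac12\big(\mu'D'^2(H-2)/(4\epsilon)\big)^{d_0/2}.$$

When both ball conditions hold, the exponent $d_0/2$ of Corollary 2(ii) is therefore exact.

The factor $1/\epsilon$ in $A$ is the cost of sampling rare events, and it cannot be removed from part (i). Take $H=3$, force $x_1=0$ and $x_2=\xi_2\sim\mathrm{Bernoulli}(2\epsilon)$, charge the square of the incoming state, and initialize at $0$. Two cuts are exact, but the error of SDDP equals $2\epsilon$ until it first samples $\xi_2=1$.

**The role of the ambient dimension** The next result shows that $M$ is not an artefact of the proof.

**Theorem 3.** *Let $d\ge3$ and $\kappa=\lambda/\mu>64$. There are an instance and an initialization with the following properties. The instance has $H=3$ and $D\le3$, and satisfies Assumptions 1 and 2 with $\Lambda=\lambda I$. It has $\rho(1)=0$ and $k^\star(0)=1$. Nevertheless,*
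$$\mathbb P\big(v^\star-v^k\ge\mu\big)\ge\tfrac34\qquad\text{for all }k\le\tfrac12(\kappa/64)^{(d-2)/8}.$$

Theorems 2 and 3 are proved in Appendix D. For large $\kappa$, the worst-case overhead of SDDP is thus $\kappa^{\Theta(d)}$.

Appendix D also rescales this instance in two ways. In one version $\lambda=1$ and $\mu$ is small. In the other $\mu=1$ and $\lambda$ is large. Both have bounded diameter and bounded slopes on the feasible sets, and both need order $\epsilon^{-(d-2)/8}$ iterations. Hence neither smoothness nor strong convexity alone gives an exponent free of $d$.

## 6 Conclusion

On well-conditioned problems, the rate of SDDP is set by the distribution of the optimal states. The ambient dimension contributes a factor that is independent of the accuracy, and that SDDP cannot avoid when stages are strongly coupled.

The result has limits. It does not cover multistage linear programs. It bounds the error in the value and in the first decision, and gives neither the cost of the whole greedy policy nor a data-driven stopping rule. We have not optimized the constants, and the exponent of $\kappa$ in the overhead lies between about $d/8$ and $d/2$. It remains open whether a stabilized variant of SDDP can make this overhead polynomial in $\kappa$ and $d$.

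## Appendix A: Correctness of SDDP

We start with a property of smooth functions that is used throughout.

**Lemma 2.** *Let $U$ be smooth, let $W\le U$ be finite and convex, and let $e=U-W$. For all $a,x\in\mathbb R^d$,*
$$\sqrt{e(x)}\le\sqrt{e(a)}+\|x-a\|_\Lambda,\qquad\text{hence}\qquad e(x)\le2e(a)+2\|x-a\|_\Lambda^2,\tag{2}$$
$$U(a)+\langle\nabla U(a),x-a\rangle-W(x)\le4\bar\kappa\,e(a)+\tfrac14\|x-a\|_\mu^2.\tag{3}$$

*Proof.* Pick $g\in\partial W(a)$, and let $v=x-a$ and $p=\nabla U(a)-g$. By (1) and the convexity of $W$, for every real $t$,
$$0\le e(a+tv)\le e(a)+t\langle p,v\rangle+t^2\|v\|_\Lambda^2 .$$
The right-hand side is non-negative for all $t$, so $\langle p,v\rangle\le2\sqrt{e(a)}\,\|v\|_\Lambda$. Taking $t=1$ gives (2).

The left-hand side of (3) is at most $e(a)+\langle p,v\rangle$. Moreover,
$$\langle p,v\rangle\le2\sqrt{\kappa e(a)}\,\|v\|_\mu\le4\kappa e(a)+\tfrac14\|v\|_\mu^2,$$
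which gives (3). ∎

*Proof of Lemma 1.* The models increase by construction. Since $\mathcal B_h$ is monotone, $U_h^k$ and $v^k$ increase too. The cut added at iteration $j\le k$ lies below $U_h^j\le U_h^k$, so $W_h^k\le U_h^k$. Backward induction on $h$ gives $U_h^k\le V_h$ for $0\le h<H$.

Let $e=V_1-W_1^k$. The function $f_1(x_0,\cdot,\xi_1)+W_1^k$ is $\mu$-strongly convex, has minimum $v^k$ at $\hat x^k$, and equals $v^\star-e(a_1)$ at $a_1$. Hence
$$e(a_1)+\|\hat x^k-a_1\|_\mu^2\le v^\star-v^k.$$
By (2) and the Cauchy–Schwarz inequality,
$$\bar r(\hat x^k)+v^\star-v^k=e(\hat x^k)\le\Big(\sqrt{e(a_1)}+\sqrt\kappa\,\|\hat x^k-a_1\|_\mu\Big)^2\le(1+\kappa)(v^\star-v^k).\qquad∎$$

## Appendix B: Proof of Theorem 1

The proof has three ingredients. Section B.1 compares an arbitrary decision with the optimal one. Section B.2 bounds the gaps along a trajectory by the residuals further down it. Section B.3 bounds the residuals accumulated in one cell. Section B.4 combines them.

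### B.1 Comparison with the optimal trajectory

For $h\ge1$, let $L_h(a;x)=V_h(a)+\langle\nabla V_h(a),x-a\rangle$. Let $L_0(x_0;x_0)=v^\star$.

**Lemma 3.** *Fix a stage $h$ and states $x,a$, with $x=a=x_0$ if $h=1$. Let $a^+$ be the optimal decision from $a$ under $\xi_h$. Let $y=y(\xi_h)$ be any decision such that $f_h(x,y,\xi_h)$ is integrable. Then*
$$L_{h-1}(a;x)+\mathbb E\|y-a^+\|_\mu^2\le\mathbb E\big[f_h(x,y,\xi_h)+L_h(a^+;y)\big].$$

*Proof.* Let $t\in(0,1)$ and $v=y-a^+$. From the state $a+t(x-a)$, take the decision $a^+ +tv$. By Assumption 1 and (1),
$$\begin{aligned}V_{h-1}(a+t(x-a))\le\mathbb E\big[&(1-t)f_h(a,a^+,\xi_h)+tf_h(x,y,\xi_h)-t(1-t)\|v\|_\mu^2\\&+(1-t)V_h(a^+)+tL_h(a^+;y)+t^2\|v\|_\Lambda^2\big].\end{aligned}$$
By convexity, the left-hand side is at least $(1-t)V_{h-1}(a)+tL_{h-1}(a;x)$. Also $V_{h-1}(a)=\mathbb E[f_h(a,a^+,\xi_h)+V_h(a^+)]$. Cancel $(1-t)V_{h-1}(a)$, divide by $t$, and let $t\to0$. ∎

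**Lemma 4.** *Let $h\ge1$. Let $(a_j)_{j\ge h}$ and $(a'_j)_{j\ge h}$ be the optimal trajectories started from $a_h=a$ and $a'_h=a'$ and driven by the same outcomes. Then*
$$\sum_{j>h}\mathbb E\|a_j-a_j'\|_\mu^2\le\|a-a'\|_\Lambda^2,$$
*and for every $j\ge1$ with $h+j\le H$,*
$$\mathbb E\|a_{h+j}-a'_{h+j}\|_\mu^2\le(\kappa/\bar\kappa)^{j-1}\|a-a'\|_\Lambda^2.$$

*Proof.* Let $\beta_j=\mathbb E[V_j(a'_j)-L_j(a_j;a'_j)]$ and $s_j=\mathbb E\|a_j-a'_j\|_\mu^2$. By convexity and (1), $0\le\beta_j\le\kappa s_j$ and $\beta_h\le\|a-a'\|_\Lambda^2$.

Apply Lemma 3 at stage $j$, conditionally on the past, with $x=a'_{j-1}$ and $y=a'_j$. This gives $\beta_j+s_j\le\beta_{j-1}$. Summing proves the first claim. The second follows from $\beta_j\le(\kappa/\bar\kappa)\beta_{j-1}$ and $s_j\le\beta_{j-1}$. ∎

### B.2 Relating gaps to residuals

We analyse a block of $K$ consecutive iterations, conditionally on everything that precedes it. We renumber these iterations $1,\dots,K$, so that $W_h^0$ now denotes the model at the start of the block. Define
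$$e_h^k=V_h-W_h^k,\qquad e_h=e_h^0,\qquad \Phi^k=\sum_{h=1}^{H-1}\int e_h^k\,d\nu_h .$$
By Lemma 1, $0\le e_h^k\le e_h$ and $\Phi^k$ is non-increasing.

For $1\le h<H$ and $a\in\mathbb R^d$, let $G_h(a)$ be the expectation of $\sum_{j=h}^{H-1}e_j(a_j)$ along the optimal trajectory started from $a_h=a$. Define the threshold
$$R_h(a)=16\bar\kappa\,e_h(a)+G_h(a)/H .$$
By (2) and Lemma 4, $G_h(a)\le2G_h(b)+2\bar\kappa\|a-b\|_\Lambda^2$. Also $\int G_h\,d\nu_h\le\Phi^0$. Using (2) again and $H\ge2$, we obtain
$$R_h(a)\le2R_h(b)+33\bar\kappa\|a-b\|_\Lambda^2,\qquad\sum_{h=1}^{H-1}\int R_h\,d\nu_h\le17\bar\kappa\,\Phi^0.\tag{4}$$

Let $(a_h^k)_h$ be the optimal trajectory driven by the outcomes of iteration $k$. It is independent of the earlier iterations. We define the *gap* and, for $1\le h<H$, the *residual*:
$$\Delta_h^k=\|x_h^k-a_h^k\|_\mu^2,\qquad r_h^k=(U_h^{k-1}-W_h^{k-1})(x_h^k)\in[0,\,e_h(x_h^k)].$$
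Let $\sigma^k$ be the first $h\in\{1,\dots,H-1\}$ with $\Delta_h^k>R_h(a_h^k)$, and let $\sigma^k=H$ if there is none. Only the residuals before this time will matter. Their expected sum is
$$S^k=\mathbb E\sum_{1\le h<\sigma^k}r_h^k .$$

**Lemma 5.** *For each $k\in\{1,\dots,K\}$,*
$$\mathbb E[v^\star-v^{k-1}]+\tfrac12\,\mathbb E\sum_{1\le h\le\sigma^k}\Delta_h^k\le S^k,\qquad\mathbb E\,\Phi^{k-1}\le4\bar\kappa H\,S^k .$$

*Proof.* We drop the superscript $k$ on $x,a,\Delta,r,\sigma$ and $S$. Let $\mathcal F_h$ be generated by the earlier iterations and by $\xi_1^k,\dots,\xi_h^k$. Set
$$Z_h=L_h(a_h;x_h)-W_h^{k-1}(x_h)\quad(1\le h\le H),\qquad Z_0=v^\star-v^{k-1},\qquad r_0=0 .$$
All these variables are bounded, and $Z_H=0$.

The forward pass is greedy, so
$$U_h^{k-1}(x_h)=\mathbb E\big[f_{h+1}(x_h,x_{h+1},\xi^k_{h+1})+W_{h+1}^{k-1}(x_{h+1})\mid\mathcal F_h\big].$$
Lemma 3 then gives, for $0\le h<H$,
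$$Z_h-r_h=L_h(a_h;x_h)-U_h^{k-1}(x_h)\le\mathbb E[Z_{h+1}-\Delta_{h+1}\mid\mathcal F_h].$$
Thus $Z_h+\sum_{j<h}r_j-\sum_{1\le j\le h}\Delta_j$ is a submartingale.

We claim that $Z_\sigma\le\Delta_\sigma/2$. This is clear if $\sigma=H$. Otherwise $\Delta_\sigma>16\bar\kappa\,e_\sigma(a_\sigma)$, and the claim follows from (3). By optional stopping, on the event $\{h<\sigma\}$,
$$Z_h+\tfrac12\,\mathbb E\Big[\sum_{h<j\le\sigma}\Delta_j\,\Big|\,\mathcal F_h\Big]\le\mathbb E\Big[\sum_{h\le j<\sigma}r_j\,\Big|\,\mathcal F_h\Big].\tag{5}$$
The case $h=0$ is the first inequality of the lemma. For every $h$, (5) also gives $\mathbb E[Z_h\mathbb 1\{h<\sigma\}]\le S$.

For the second inequality, independence gives $\mathbb E\,\Phi^{k-1}=\mathbb E\sum_{h=1}^{H-1}e_h^{k-1}(a_h)$. We split this sum at $\sigma$. For $h<\sigma$, (2) and (1) yield
$$e_h^{k-1}(a_h)\le2e_h^{k-1}(x_h)+2\kappa\Delta_h\le2Z_h+4\kappa\Delta_h .$$
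For the remaining terms, the outcomes after stage $\sigma$ are independent of $\mathcal F_\sigma$. By the definitions of $G_h$ and $\sigma$,
$$\mathbb E\sum_{\sigma\le h<H}e_h^{k-1}(a_h)\le\mathbb E\big[G_\sigma(a_\sigma)\mathbb 1\{\sigma<H\}\big]\le H\,\mathbb E\,\Delta_\sigma .$$
The first inequality gives $\mathbb E\sum_{h\le\sigma}\Delta_h\le2S$. Therefore
$$\mathbb E\,\Phi^{k-1}\le2HS+2(4\kappa+H)S\le4\bar\kappa HS,$$
where the last step uses $H\ge2$. ∎

### B.3 Upper bounding the residuals in a cell

**Lemma 6.** *Fix a stage $1\le h<H$, a point $z\in\mathbb R^d$, and iterations $k_1<\dots<k_p$ of the block. On every sample path,*
$$\sum_{i=1}^pr_h^{k_i}\le5\,e_h(x_h^{k_1})+6\sum_{i=1}^p\|x_h^{k_i}-z\|_\Lambda^2 .$$

*Proof.* Drop the index $h$, and let $w_i=\|x^{k_i}-z\|_\Lambda^2$. For $i\ge2$, the model $W^{k_i-1}$ contains the cut added at iteration $k_{i-1}$. By (1), that cut is at least $U^{k_{i-1}}-\|\cdot-x^{k_{i-1}}\|_\Lambda^2$. Since $U^{k_i-1}\le U^{k_i}$,
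$$r^{k_i}\le(U^{k_i}-U^{k_{i-1}})(x^{k_i})+2w_i+2w_{i-1}\le2(U^{k_i}-U^{k_{i-1}})(z)+4w_i+2w_{i-1},$$
where the second step applies (2) to $U^{k_i}-U^{k_{i-1}}$.

The terms at $z$ telescope to
$$2(U^{k_p}-U^{k_1})(z)\le2e(z)\le4e(x^{k_1})+4w_1.$$
Adding $r^{k_1}\le e(x^{k_1})$ gives the claim. ∎

### B.4 Detailed proof of Theorem 1

Take blocks of length $K=\Gamma Hn$. In Steps 1 and 2 we fix a stage $1\le h<H$ and drop it from the notation.

**Step 1: building the cells** For every $s>0$, there is a set $C(s)$ of at most $M$ points such that
$$\|v\|_\mu\le s\quad\Longrightarrow\quad\min_{c\in C(s)}\|v-c\|_\Lambda^2\le s^2/200 .\tag{6}$$
To see this, let $P$ be the orthogonal projection on the top $d_1$ eigenvectors of $\Lambda$. Let $C(s)$ be an $s/(20\sqrt\kappa)$-net, for $\|\cdot\|_\mu$, of the ball of radius $s$ in the range of $P$. The usual volume argument gives such a net with at most $M$ points. For the point $c$ nearest to $Pv$, both $\|Pv-c\|_\Lambda^2$ and $\|v-Pv\|_\Lambda^2$ are at most $s^2/400$, and their sum is $\|v-c\|_\Lambda^2$.

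For the analysis only, draw $b_1,\dots,b_n$ from $\nu_h$, independently of each other and of the algorithm. Let $b_{i(k)}$ be the one nearest to $a^k$, and let
$$u^k=\|a^k-b_{i(k)}\|_\Lambda^2\le\tfrac\lambda2|a^k-b_{i(k)}|^2 .$$

Call iteration $k$ *active* if $h<\sigma^k$. An active iteration has $\Delta^k\le R(a^k)$, so (2) gives
$$e(x^k)\le\Big(\tfrac1{4\sqrt{\bar\kappa}}+\sqrt\kappa\Big)^2R(a^k)\le\bar\kappa R(a^k).\tag{7}$$

Call an active iteration *remote* if $R(b_{i(k)})\le33\bar\kappa u^k$. By (4) and (7), a remote iteration satisfies
$$r^k\le99\bar\kappa^2u^k.\tag{8}$$

Every other active iteration has $\Delta^k\le R(a^k)\le3R(b_i)$, where $i=i(k)$. Put $s_{ij}^2=3R(b_i)4^{-j}$. Let $j$ be the largest index in $\{0,\dots,J\}$ with $\Delta^k\le s_{ij}^2$, so that
$$s_{ij}^2\le4\Delta^k+3\cdot4^{-J}R(b_i).$$
Choose $c\in C(s_{ij})$ as in (6) for $v=x^k-a^k$. We assign iteration $k$ to the cell $(i,j,c)$, whose centre is $z=b_i+c$. Each index $i$ has at most $M(J+1)$ cells.

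**Step 2: summing the residuals at one stage** For an iteration assigned to the cell $(i,j,c)$,
$$6\|x^k-z\|_\Lambda^2\le12u^k+\tfrac{12}{200}s_{ij}^2\le12u^k+\tfrac14\Delta^k+0.18\cdot4^{-J}R(b_i).$$
By (4), $R(b_i)\le2R(a^k)+33\bar\kappa u^k$. Hence
$$6\|x^k-z\|_\Lambda^2\le99\bar\kappa^2u^k+\tfrac14\Delta^k+\tfrac124^{-J}R(a^k).$$
By (7), the first iteration of this cell has $5e(x^k)\le15\bar\kappa R(b_i)$.

We apply Lemma 6 to each non-empty cell and (8) to the remote iterations. This gives
$$\sum_{k\text{ active}}r^k\le\tfrac14\sum_{k\text{ active}}\Delta^k+\sum_{k=1}^K\Big(99\bar\kappa^2u^k+\tfrac124^{-J}R(a^k)\Big)+15\bar\kappa M(J+1)\sum_{i=1}^nR(b_i).\tag{9}$$

**Step 3: solving for the residuals** Let $\bar S=\frac1K\sum_{k=1}^KS^k$. Take expectations in (9), sum over the stages, and divide by $K$. By Lemma 5, the gaps contribute at most $\bar S/2$. The points $a^k$ and $b_i$ all have law $\nu_h$, so (4) gives
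$$\bar S\le\tfrac12\bar S+\tfrac{99}2\bar\kappa^2\lambda\rho(n)+\Big(\tfrac124^{-J}+\frac{15\bar\kappa M(J+1)n}K\Big)17\bar\kappa\,\Phi^0 .$$
The choices of $J$ and $K$ ensure that
$$17\bar\kappa\,4^{-J}\le\frac1{16\bar\kappa H},\qquad\frac{510\bar\kappa^2M(J+1)n}K\le\frac1{16\bar\kappa H}.$$
With $F=99\bar\kappa^2\lambda\rho(n)$, we obtain $\bar S\le F+\Phi^0/(8\bar\kappa H)$.

Both $v^\star-v^k$ and $\Phi^k$ are non-increasing. Averaging Lemma 5 over $k$ therefore yields
$$\mathbb E[v^\star-v^K]\le F+\frac{\Phi^0}{8\bar\kappa H},\qquad\frac{\mathbb E\,\Phi^K}{8\bar\kappa H}\le\frac12\Big(F+\frac{\Phi^0}{8\bar\kappa H}\Big).\tag{10}$$

**Step 4: chaining the blocks** We return to the original numbering and let $y_i=\mathbb E\,\Phi^{iK}/(8\bar\kappa H)$. By (10), $y_i\le F+2^{-i}y_0$, and hence
$$\mathbb E[v^\star-v^{mK}]\le F+y_{m-1}\le2F+2^{1-m}y_0.$$

It remains to bound $y_0$. By (1), $U_h^0-W_h^0\le\lambda D^2/2$ on $X_h$. Moreover, $V_h-U_h^0\le\max_{X_{h+1}}(V_{h+1}-W_{h+1}^0)$. By backward induction, $V_h-W_h^0\le(H-h)\lambda D^2/2$ on $X_h$. Thus $\Phi^0\le\lambda H^2D^2/4$ and $y_0\le\lambda HD^2/32$. The theorem follows because $v^k$ is non-decreasing. ∎

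Since $\Phi^k\le\Phi^0$, the same proof applies conditionally from any iteration onwards.

## Appendix C: Proofs of the Corollaries

**Corollary 1** Take $n=n(\epsilon)$ and $m=\lceil\log_2(4\lambda HD^2/\epsilon)\rceil$. Conditionally on any history, the expected error after $\Gamma Hnm$ further iterations is at most $\epsilon/2$. By Markov's inequality, the error exceeds $\epsilon$ with conditional probability at most $1/2$. The error never increases, so $\lceil\log_2(1/\delta)\rceil$ such periods suffice. ∎

Below, $\rho_h(n)$ and $q_h(n)$ denote the $h$-th terms of $\rho(n)$ and $q(n)$. By the definition of $A$, we have $n(\epsilon)\le n$ whenever $\rho(n)\le2HD^2/A$.

**Corollary 2** In case (i), $\rho(1)=0$.

In case (ii), the ball $B(a_h,D/\sqrt A)$ misses all $n$ draws with probability at most $\exp(-nA^{-d_0/2})$. Hence
$$\rho_h(n)\le D^2/A+D^2\exp(-nA^{-d_0/2}),$$
which is at most $2D^2/A$ for the stated $n$.

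In case (iii), let $j=\lceil\ln(\bar\kappa A)/\ln(1+1/\kappa)\rceil$. Generate $a_h$ and the draws $b_{h,i}$ from independent sequences of outcomes. Say that a draw *matches* if its last $\min(j,h)$ outcomes agree with those of $a_h$. No draw matches with probability at most $\exp(-n/N^j)$.

Otherwise, consider the first matching draw. If $h\le j$, it equals $a_h$. If $h>j$, the two trajectories start from points of $X_{h-j}$ and then share $j$ outcomes. All sequences of outcomes are equally likely, so conditioning on the match does not change the law of the shared ones. By Lemma 4, the expected squared distance at stage $h$ is at most
$$\kappa(\kappa/\bar\kappa)^{j-1}D^2=\bar\kappa(\kappa/\bar\kappa)^jD^2\le D^2/A.$$
So $n=\lceil N^j\ln A\rceil$ suffices, and $N^j\le N(\bar\kappa A)^\alpha$. ∎

**Corollary 3** For part (i), fix $c_1,\dots,c_k$ and consider their Voronoi cells, with $\nu_h$-masses $p_1,\dots,p_k$. The cell of $a_h$ contains none of the $n$ draws with probability $\sum_ip_i(1-p_i)^n\le k/n$.

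Otherwise, given that this cell is the $i$-th one, $a_h$ and the first draw in the cell are independent and identically distributed. Their expected squared distance is at most twice the conditional expectation of $|a_h-c_i|^2$. Summing over the stages,
$$\rho(n)\le2q(k)+HD^2k/n .$$
For $k=k^\star(\epsilon')$, Theorem 2(i) gives $2q(k)\le4\epsilon'/\mu'=HD^2/A$. Taking $n=\lceil Ak\rceil$ proves part (i).

For part (ii), any $k$ balls of radius $D'(2k)^{-1/d_0}$ have total $\nu_h$-mass at most $1/2$. Thus $q_h(k)\ge\frac12D'^2(2k)^{-2/d_0}$ for $2\le h<H$. Theorem 2(i) gives
$$\epsilon\ge\tfrac14\mu'(H-2)D'^2\big(2k^\star(\epsilon)\big)^{-2/d_0},$$
which rearranges to the claim. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

Given a certificate, let $U_h=\mathcal B_{h+1}W_{h+1}$. Using the optimal decision in the minimum that defines $U_{h-1}$,
$$(V_{h-1}-U_{h-1})(a_{h-1})\ge\mathbb E\big[(V_h-W_h)(a_h)\mid a_{h-1}\big].$$
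Write $V_h-W_h=(V_h-U_h)+(U_h-W_h)$ for $h<H$ and iterate. This gives
$$v^\star-U_0(x_0)\ge\sum_{h=1}^{H-1}\int(U_h-W_h)\,d\nu_h.\tag{11}$$

By Assumption 3, $U_h$ is $\mu'$-strongly convex for $h\ge1$. Let $\ell_1,\dots,\ell_k$ be the affine pieces of $W_h$, and let $c_i$ minimize $U_h-\ell_i$ over $X_h$. This minimum is non-negative, so $(U_h-\ell_i)(x)\ge\frac{\mu'}2|x-c_i|^2$ on $X_h$. Hence
$$(U_h-W_h)(x)\ge\tfrac{\mu'}2\min_i|x-c_i|^2\qquad(x\in X_h),$$
and (11) proves part (i).

In part (ii), each $\ell_i$ is the tangent, at the trial point $b_{h,i}$, of a $\mu'$-strongly convex function lying below $U_h$. The last display therefore holds with $c_i=b_{h,i}$. These points are independent draws from $\nu_h$, so taking expectations in (11) concludes. ∎

### D.2 Proof of Theorem 3

**The instance** Let $s=2/\sqrt\kappa<1/4$. Let $\Xi$ be a maximal subset of the unit sphere of $\mathbb R^{d-1}$ whose points are at distance at least $2\sqrt s$ from each other. Distinct points of $\Xi$ satisfy $\langle\xi,\xi'\rangle\le1-2s$.

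By maximality, the balls of radius $2\sqrt s$ around the points of $\Xi$ cover the sphere. Their projections cover the unit ball of $\mathbb R^{d-2}$, so
$$|\Xi|\ge(2\sqrt s)^{-(d-2)}=(\kappa/64)^{(d-2)/4}.$$

Let $\xi_2$ be uniform on $\Xi$. Define the points $p(\xi)=(1-s,\xi)\in\mathbb R^d$ and the cone $\mathcal C=\{(u,w)\in\mathbb R\times\mathbb R^{d-1}:|w|\le u\}$. The three stages are as follows.

- Stage 1 forces $x_1=0$ at no cost.
- Stage 2 chooses $x_2=t\,p(\xi_2)$ with $t\in[0,1]$, at cost $\frac\mu2|x_2|^2$.
- Stage 3 forces $x_3=0$ and charges $V_2(x_2)=\frac\lambda2\operatorname{dist}(x_2,\mathcal C)^2$.

Let $X_2$ be the convex hull of $0$ and the points $p(\xi)$. Its diameter is at most $3$. Assumptions 1 and 2 hold with $\Lambda=\lambda I$. The optimal policy takes $t=0$, so $v^\star=0$ and $\rho(1)=0$. The zero functions form an exact certificate of size one.

**The cuts** The projection of $p(\xi)$ on $\mathcal C$ is $(1-s/2)(1,\xi)$. The tangent of $V_2$ at $p(\xi)$ is therefore
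$$\ell_\xi(x)=\tfrac{\lambda s}2\big\langle(-1,\xi),x\big\rangle-\tfrac{\lambda s^2}4 .$$
Since $\lambda s^2=4\mu$, we have $\ell_\xi(0)=-\mu$. For $\xi'\ne\xi$ in $\Xi$, the slope of $t\mapsto\ell_\xi(t\,p(\xi'))$ is
$$\tfrac{\lambda s}2\big(\langle\xi,\xi'\rangle-1+s\big)\le-\tfrac{\lambda s^2}2=-2\mu .$$

**The run** Initialize at $x_2^0=p(\xi_2^0)$ for any $\xi_2^0\in\Xi$. Suppose that $\xi_2^0,\dots,\xi_2^k$ are distinct. We show by induction that $x_2^j=p(\xi_2^j)$ for all $j\le k$.

At iteration $j$, every existing cut has slope at most $-2\mu$ along $t\mapsto t\,p(\xi_2^j)$. The stage cost has slope $\mu t|p(\xi_2^j)|^2<2\mu$. The forward objective is thus strictly decreasing in $t$, and the algorithm picks $t=1$.

Consequently $W_2^k(0)=-\mu$. The decision $x_2=0$ is always feasible, so $v^k\le U_1^k(0)\le-\mu$. A repetition among $\xi_2^0,\dots,\xi_2^k$ has probability at most $k(k+1)/(2|\Xi|)\le k^2/|\Xi|\le1/4$. ∎

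**The two rescalings** Let $\epsilon<1/128$ and $\kappa=1/(2\epsilon)$. On $X_2$, convexity gives $\operatorname{dist}(\cdot,\mathcal C)\le s/\sqrt2$, and so $|\nabla V_2|\le\sqrt{2\lambda\mu}$.

First take $\lambda=1$ and $\mu=2\epsilon$. The slopes are bounded, and the error in Theorem 3 is $2\epsilon$.

Next take $\mu=1$ and $\lambda=\kappa$, and shrink all feasible sets by the factor $\kappa^{-1/2}$. The costs are homogeneous of degree two. The iterates therefore shrink by $\kappa^{-1/2}$ and the errors by $1/\kappa$. The slopes are now at most $\sqrt2$, and the error is again $2\epsilon$.

In both cases, $\tau_\epsilon>\frac12(128\epsilon)^{-(d-2)/8}$ with probability at least $3/4$.
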